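\documentclass[12pt]{article}

\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{claim}{Claim}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}

\title{\textbf{Averaging a Bregman Contraction: A Short Proof and the Exact
Range of the $O(1/t^2)$ Rate}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of \citet{feinashley2025} asserts that averaging a Bregman
$\gamma$-contraction with weights $2/(t+2)$ gives error $O(1/t^2)$, up to a
noise floor, under state-dependent perturbations. The theorem is false as
stated, so it has no proof at full strength. We determine the parameters for
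which it holds and give a short proof there. For smooth Bregman generators,
the asserted bound is valid exactly when the perturbations are zero and
$\gamma\le1/4$. For general $\gamma$ the sharp unperturbed rate is
$t^{-4(1-\sqrt\gamma)}$. The proof applies Jensen's inequality to one convex
potential. The same method recovers a bound of the asserted form when the
perturbations are scaled by the step size, and a change of weights then gives
that form for every $\gamma<1$.
\end{abstract}

\section{Introduction}
Replacing a point by a weighted average of itself and its image is a classical
way to compute fixed points \citep{mann1953,krasnoselskii1955}.
\citet{feinashley2025} proposes this iteration as a model of iterative
reasoning. The operator contracts a Bregman divergence by a factor $\gamma$,
the weights are $2/(t+2)$, and each step is perturbed. The main result there,
Theorem~4.1, asserts an $O(1/t^2)$ rate. Its seven-step argument uses the
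three-point identity, a descent inequality, a cross-term estimate and a
Gr\"onwall induction.

That statement cannot be proved. On the real line, with the Euclidean
divergence, no perturbation and the operator $s\mapsto 3s/4$, the error has
order $1/t$. What we prove is therefore a corrected theorem, together with
examples showing that the corrections are needed.

The paper makes three contributions:
\begin{itemize}[leftmargin=2em]
\item We find the exact parameter range of the asserted bound and prove the
bound on that range in a few lines (Theorem~\ref{thm:main}). Only Taylor's
theorem and convexity are used.
\item We repair the statement outside that range by rescaling the
perturbations and the weights (Theorem~\ref{thm:noise} and
Corollary~\ref{cor:weights}).
\item We compute the exact worst-case error over all Bregman geometries, which
shows that the constant in Theorem~\ref{thm:main} has to depend on the geometry
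(Theorem~\ref{thm:uniform}).
\end{itemize}

\section{Preliminaries}

\subsection{Bregman Divergences and Operators}
The source calls its state space a complete metric space, but it also uses
sums, norms and gradients. Accordingly, we take $\mathcal S$ to be a closed
convex subset of a real Banach space $X$, possibly $X$ itself. The generator
$\phi:X\to\R$ is continuously differentiable, $\mu$-strongly convex and
$L$-smooth. Thus
$D_\phi(s,s')=\phi(s)-\phi(s')-\langle\nabla\phi(s'),s-s'\rangle$ satisfies
\begin{equation}\label{eq:quad}
\tfrac\mu2\|s-s'\|^2\le D_\phi(s,s')\le\tfrac L2\|s-s'\|^2 .
\end{equation}
The operator $\T:\mathcal S\times\mathcal Y\to\mathcal S$ has a point
$s^*\in\mathcal S$ with $\T(s^*,y)=s^*$ for every $y$. We write
\[
V(s)=D_\phi(s,s^*).
\]
This function is convex, since it differs from $\phi$ by an affine function.

\subsection{A Convex Substitute for the Square Root}
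The function $\sqrt V$ need not be convex, but near $s^*$ it is close to a
norm.

\begin{lemma}\label{lem:norm}
If $\phi$ is $C^3$ near $s^*$, there are a convex function $N:X\to\R$ and a
constant $K\ge0$ such that
\begin{equation}\label{eq:norm}
|\sqrt V-N|\le KV\quad\text{on }X.
\end{equation}
For quadratic $\phi$ one can take $K=0$.
\end{lemma}

\begin{proof}
Put $x=s-s^*$ and $N(s)=\bigl(\frac12\nabla^2\phi(s^*)[x,x]\bigr)^{1/2}$. This
is a seminorm of $x$, so it is convex. Taylor's theorem gives
$|V-N^2|\le M\|x\|^3$ for small $x$, with $M=0$ if $\phi$ is quadratic. Both
$V$ and $N^2$ lie in $[0,\frac L2\|x\|^2]$, so the inequality holds for all $x$
after enlarging $M$. For $x\ne0$, \eqref{eq:quad} now gives
$|\sqrt V-N|\le|V-N^2|/\sqrt V\le M(2/\mu)^{3/2}V$.
\end{proof}

\section{The Averaged Iteration and the Asserted Rate}
We consider sequences in $\mathcal S$ that satisfy
\begin{equation}\label{eq:update}
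s_{t+1}=(1-\alpha_t)s_t+\alpha_t\T(s_t,y_t)+\eta_t,\qquad \alpha_t\in(0,1],
\end{equation}
and we put $e_t=V(s_t)$. The hypotheses in the source are the following.
\begin{enumerate}[leftmargin=2.8em,label=(\roman*)]
\item $D_\phi(\T(s,y),\T(s',y))\le\gamma D_\phi(s,s')$ for all $s,s',y$, where
$0\le\gamma<1$.
\item $D_\phi(\eta_t,0)\le\delta_0+\kappa e_t$, where $\delta_0,\kappa\ge0$ and
$\gamma+\kappa<1$.
\item An informal condition: $\phi$ and $\T$ are smooth enough for
\eqref{eq:update} to be viewed as a discretization of an accelerated
second-order system.
\end{enumerate}

\begin{claim}[\citealp{feinashley2025}, Theorem 4.1]
Under \textup{(i)--(iii)}, with $\alpha_t=2/(t+2)$,
\begin{equation}\label{eq:claim}
e_t\le\frac{C}{(t+1)^2}+O\Bigl(\frac{\delta_0}{1-(\gamma+\kappa)}\Bigr).
\end{equation}
\end{claim}

In place of (iii) we use the precise smoothness condition
\begin{enumerate}[leftmargin=2.8em]
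\item[(iii$'$)] $\phi$ is $C^3$ near $s^*$.
\end{enumerate}
Section~\ref{sec:implications} explains why a different reading of (iii) does
not save the Claim.

All our upper bounds come from one elementary lemma. Set
\[
p_t=\T(s_t,y_t)+\frac{\eta_t}{\alpha_t},\qquad
P_t(\rho)=\prod_{k=0}^{t-1}\bigl(1-\alpha_k(1-\rho)\bigr).
\]

\begin{lemma}\label{lem:jensen}
Let $U:X\to\R$ be convex, $\rho\in[0,1)$ and $b\ge0$. If
$U(p_t)\le\rho U(s_t)+(1-\rho)b$ for all $t$, then
$U(s_t)\le P_t(\rho)U(s_0)+b$ for all $t$.
\end{lemma}

\begin{proof}
Since $s_{t+1}=(1-\alpha_t)s_t+\alpha_tp_t$, convexity gives
$U(s_{t+1})-b\le(1-\alpha_t(1-\rho))(U(s_t)-b)$. Iterate this inequality.
\end{proof}

The product $P_t(\rho)$ is nondecreasing in $\rho$. For $\alpha_t=2/(t+2)$ and
$0<\rho<1$,
\begin{equation}\label{eq:product}
P_t(\rho)=\frac{\Gamma(t+2\rho)}{\Gamma(2\rho)\Gamma(t+2)}
\sim\frac{t^{-2(1-\rho)}}{\Gamma(2\rho)},\qquad
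P_t(\tfrac12)=\frac1{t+1}.
\end{equation}

\section{Convergence via a Convex Potential}

\subsection{Main Theorem: Convergence and Optimality}

\begin{theorem}[Exact Range of the $O(1/t^2)$ Rate]\label{thm:main}
Let $\alpha_t=2/(t+2)$, and fix $\gamma,\kappa,\delta_0\ge0$ with
$\gamma+\kappa<1$. Allow the constants in \eqref{eq:claim} to depend on the
instance. Then \eqref{eq:claim} holds for all instances of \textup{(i)},
\textup{(ii)} and \textup{(iii$'$)} if and only if
\[
\kappa=\delta_0=0\quad\text{and}\quad\gamma\le\tfrac14 .
\]
More precisely:
\begin{enumerate}[leftmargin=2em,label=\textup{(\alph*)}]
\item Under \textup{(i)} and \textup{(iii$'$)}, with $\eta_t\equiv0$ and $K$ as
in Lemma~\ref{lem:norm},
\[
\sqrt{e_t}\le P_t(\sqrt\gamma)\Bigl(\sqrt{e_0}+\frac{2Ke_0}{1-\sqrt\gamma}\Bigr).
\]
In particular, $e_t\le(\sqrt{e_0}+4Ke_0)^2/(t+1)^2$ when $\gamma\le1/4$.
\item Equality holds in the displayed bound of \textup{(a)} for
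$\mathcal S=\R$, $\phi(s)=s^2/2$, $\T(s,y)=\sqrt\gamma\,s$ and $s_0=1$. In this
instance $t^2e_t\to\infty$ if $\gamma>1/4$.
\item Suppose $\kappa>0$. For every pair $(\phi,\T)$ satisfying \textup{(i)},
every sequence $(y_t)$ and every $s_0\ne s^*$, there are perturbations with
$D_\phi(\eta_t,0)\le\kappa e_t$ for which $e_t$ is eventually a positive
constant.
\item Suppose $\delta_0>0$. The instance in \textup{(b)} admits perturbations
with $D_\phi(\eta_t,0)=\delta_0$ for which $e_t\ge\delta_0t^2/9$.
\end{enumerate}
\end{theorem}

\subsection{Full Proof of Theorem~\ref{thm:main}}

\begin{proof}
Step~1 proves the upper bound, and the other steps give the counterexamples.

\paragraph{Step 1: The Potential.}
Put $\rho=\sqrt\gamma$, $B=2K/(1-\rho)$ and
\[
U=N+(B-K)V.
\]
This function is convex because $B\ge K$. Since $B-2K=\rho B$,
\eqref{eq:norm} gives
\[
\sqrt V+\rho BV\le U\le\sqrt V+BV.
\]
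By (i) with $s'=s^*$ we have $V(p_t)\le\rho^2e_t$. Hence
\[
U(p_t)\le\rho\sqrt{e_t}+\rho^2Be_t\le\rho\,U(s_t).
\]
Lemma~\ref{lem:jensen} yields
$\sqrt{e_t}\le U(s_t)\le P_t(\rho)(\sqrt{e_0}+Be_0)$. If $\rho\le1/2$, then
$P_t(\rho)\le1/(t+1)$ and $B\le4K$. This proves (a).

\paragraph{Step 2: Sharpness.}
In the instance of (b), condition (i) is an equality, $K=0$, and
$s_t=P_t(\sqrt\gamma)$. For $\gamma>0$, \eqref{eq:product} shows that $e_t$ has
exact order $t^{-4(1-\sqrt\gamma)}$. Finally, $4(1-\sqrt\gamma)<2$ when
$\gamma>1/4$.

\paragraph{Step 3: Relative Perturbations Can Stop the Iteration.}
By (i) and \eqref{eq:quad}, both $s_t$ and $\T(s_t,y_t)$ are within
$\sqrt{2e_t/\mu}$ of $s^*$. The choice $\eta_t=\alpha_t(s_t-\T(s_t,y_t))$
therefore gives
\[
s_{t+1}=s_t,\qquad D_\phi(\eta_t,0)\le4(L/\mu)\,\alpha_t^2e_t .
\]
Make this choice for all $t\ge t_0$, where $4(L/\mu)\alpha_{t_0}^2\le\kappa$.
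For $t<t_0$ take $\eta_t=0$, unless this would give $s_{t+1}=s^*$. In that case
take $\eta_t=\varepsilon(s_t-s^*)$ with
$\varepsilon=\sqrt{\kappa\mu/L}\in(0,1)$. Then $D_\phi(\eta_t,0)\le\kappa e_t$
by \eqref{eq:quad}, and $s_{t+1}=s^*+\varepsilon(s_t-s^*)$ belongs to
$\mathcal S\setminus\{s^*\}$. Thus $s_t=s_{t_0}\ne s^*$ for all $t\ge t_0$,
which proves (c).

\paragraph{Step 4: Persistent Perturbations Accumulate.}
In the instance of (b), take $\eta_t=h:=\sqrt{2\delta_0}$. The iterates are
positive and satisfy $s_{t+1}\ge\frac t{t+2}s_t+h$. Since
$\frac{t^2}{3(t+2)}+1\ge\frac{t+1}3$, induction gives $s_t\ge ht/3$. This
proves (d).

\medskip
The equivalence follows. The bound \eqref{eq:claim} fails by (d) if
$\delta_0>0$, by (c) if $\delta_0=0<\kappa$, and by (b) if $\delta_0=\kappa=0$
and $\gamma>1/4$. In the remaining case (ii) forces $\eta_t\equiv0$, and (a)
applies.
\end{proof}

\subsection{Implications}\label{sec:implications}
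\begin{itemize}[leftmargin=2em]
\item \textbf{Hypothesis (iii) cannot rescue the Claim.} It is stated as a
condition on $(\phi,\T)$, and part (c) applies to every such pair. Any pair
that (i) and (iii) admit, on a state space with more than one point, gives a
counterexample with $\delta_0=0$ and any $\kappa\in(0,1-\gamma)$. Reading (iii)
as saying that the perturbed trajectory converges at the accelerated rate
would amount to assuming the conclusion.
\item \textbf{The iteration count also changes.} Theorem~7.1 of the source uses
the Claim to reach error $\epsilon$ in $O(\epsilon^{-1/2})$ unperturbed steps.
For $\gamma>1/4$, the instance in (b) needs order
$\epsilon^{-1/(4(1-\sqrt\gamma))}$ steps, which is more.
\end{itemize}

\section{Extensions}

\subsection{Perturbations Scaled by the Step Size}
Steps~3 and~4 exploit perturbations that stay large while the step size
shrinks. We exclude them by replacing (ii) with the stronger condition
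\begin{enumerate}[leftmargin=2.8em]
\item[(ii$'$)]
$D_\phi(\eta_t,0)\le\frac\mu L\,\alpha_t^2(\delta_0+\kappa e_t)$, where
$r:=\sqrt\gamma+\sqrt\kappa<1$.
\end{enumerate}

\begin{theorem}[Convergence with Scaled Perturbations]\label{thm:noise}
Assume \textup{(i)} and \textup{(ii$'$)}, with any weights $\alpha_t\in(0,1]$,
and put $R=\sqrt{\delta_0}/(1-r)$. Then
\begin{equation}\label{eq:rough}
\sqrt{e_t}\le\sqrt{P_t(r^2)\,e_0}+R.
\end{equation}
If \textup{(iii$'$)} also holds, then
\begin{equation}\label{eq:fine}
\sqrt{e_t}\le P_t(r)\Bigl(\sqrt{e_0}+\frac{4Ke_0}{1-r}\Bigr)+2R.
\end{equation}
Under \textup{(iii$'$)}, for $\alpha_t=2/(t+2)$ and $r\le1/2$, this gives a
bound of the form \eqref{eq:claim}:
\[
e_t\le\frac{2(\sqrt{e_0}+8Ke_0)^2}{(t+1)^2}+32\,\delta_0 .
\]
\end{theorem}

\begin{proof}
Fix $s,h\in X$ and put $\ell=\sqrt{L/2}\,\|h\|$. For every real $\tau$,
\eqref{eq:quad} gives
\[
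0\le V(s+\tau h)\le V(s)+\tau\langle\nabla V(s),h\rangle+\tau^2\ell^2 .
\]
The quadratic on the right is nonnegative, so
$\langle\nabla V(s),h\rangle\le2\ell\sqrt{V(s)}$. Setting $\tau=1$ gives the
standard estimate $\sqrt{V(s+h)}\le\sqrt{V(s)}+\ell$. We apply it with
$s=\T(s_t,y_t)$ and $h=\eta_t/\alpha_t$. Here $\ell^2\le\delta_0+\kappa e_t$ by
(ii$'$) and \eqref{eq:quad}, so
\begin{equation}\label{eq:onestep}
\sqrt{V(p_t)}\le r\sqrt{e_t}+(1-r)R.
\end{equation}

\paragraph{Part 1: Without Extra Smoothness.}
The function $v\mapsto(\sqrt v-R)_+^2$ is convex and nondecreasing, since its
derivative for $v>0$ is $(1-R/\sqrt v)_+$. Hence $W=(\sqrt V-R)_+^2$ is convex.
By \eqref{eq:onestep}, $W(p_t)\le r^2W(s_t)$. Lemma~\ref{lem:jensen} gives
$W(s_t)\le P_t(r^2)e_0$, which is \eqref{eq:rough}.

\paragraph{Part 2: With Extra Smoothness.}
Put $\lambda=(1+r)/2$, $B=4K/(1-r)$ and $U=N+(B-K)V$. As before, $U$ is convex
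and $\sqrt V+\lambda BV\le U\le\sqrt V+BV$. Square \eqref{eq:onestep}, and use
$(a+b)^2\le a^2/\lambda+b^2/(1-\lambda)$ and $r\le\lambda^2$, to obtain
\[
V(p_t)\le r\lambda e_t+2(1-r)R^2 .
\]
Together with \eqref{eq:onestep}, this gives
$U(p_t)\le rU(s_t)+(1-r)(R+2BR^2)$. By Lemma~\ref{lem:jensen},
\[
\sqrt{e_t}\le P_t(r)(\sqrt{e_0}+Be_0)+R+2BR^2 .
\]
This implies \eqref{eq:fine} if $2BR\le1$. If $2BR>1$, then \eqref{eq:fine}
follows instead from \eqref{eq:rough}, because
\[
\sqrt{P_t(r^2)e_0}\le R+\frac{P_t(r^2)e_0}{4R}\le R+BP_t(r)e_0 .
\]
The last assertion follows by squaring \eqref{eq:fine} and using
\eqref{eq:product}.
\end{proof}

Both changes to (ii) are needed for the weights $2/(t+2)$. If $\kappa>0$ and
$\alpha_t^2$ in (ii$'$) is replaced by any $\omega_t>0$ with
$\omega_t/\alpha_t^2\to\infty$, then Step~3 still stops the iteration, after
decreasing $\varepsilon$ and increasing $t_0$. Next, take the instance of
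Theorem~\ref{thm:main}(b) with $\eta_t=\alpha_t\sqrt\kappa\,s_t$. Then
$s_t=P_t(r)$, so the threshold $r\le1/2$ is exact. The choice
$\gamma=\kappa=1/4$ gives a constant sequence, although $\gamma+\kappa<1$.

\subsection{Other Averaging Weights}

\begin{corollary}\label{cor:weights}
Assume \textup{(i)} and \textup{(ii$'$)}, and take $\alpha_t=c/(t+c)$ with
$c=2/(1-r^2)$. Then
\[
\sqrt{e_t}\le\frac{c\sqrt{e_0}}{t+1}+\frac{\sqrt{\delta_0}}{1-r}.
\]
In particular, without perturbations, $e_t\le4e_0/((1-\gamma)^2(t+1)^2)$ for
every $\gamma<1$.
\end{corollary}

\begin{proof}
For $t\ge1$ the product telescopes:
\[
P_t(r^2)=\prod_{k<t}\frac{k+c-2}{k+c}
=\frac{(c-2)(c-1)}{(t+c-2)(t+c-1)}\le\frac{c^2}{(t+1)^2}.
\]
The final bound also holds at $t=0$. Now apply \eqref{eq:rough}.
\end{proof}

None of these rates is an acceleration. Without perturbations, the plain
iteration $\alpha_t\equiv1$ already gives $e_t\le\gamma^te_0$.

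\section{Discussion}

\paragraph{Where the Original Argument Fails.}
Step~6 of the source obtains a recursion in which the coefficient of $e_t$
tends to a limit of at least $3/2$. It then replaces that coefficient by
$1-2\beta/(t+2)$ with $\beta>0$. Step~7 uses
\[
\frac{(t+2)(t+2-2\beta)}{(t+1)^2}\le1-\frac{2\beta}{t+2},
\]
which is false whenever $t+2>2\beta$. We know of no other proof of the Claim
and no earlier correction of it.

\paragraph{Comparison with Prior Work.}
It is well known that steps of order $1/t$ give a polynomial rate whose
exponent depends on the contraction factor; see \citet{szepesvari1997},
\citet{nemirovski2009} and \citet{wainwright2019}. The example in
Theorem~\ref{thm:main}(b) is the standard illustration of this effect, and
Corollary~\ref{cor:weights} is the usual remedy. Lemma~\ref{lem:jensen} is the
familiar convexity estimate for Mann's iteration. Scaling errors by the step
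size, as in (ii$'$), is standard for inexact versions of that iteration
\citep{liang2016}.

The closest method is that of \citet{chen2020}, surveyed by \citet{chen2026}.
They treat noisy norm contractions by replacing the squared norm with a nearby
smooth convex Lyapunov function. Our obstacle is instead the possible
nonconvexity of $\sqrt V$, and the potential $N+(B-K)V$ removes it with no loss
in the contraction factor. Absorbing a Taylor remainder in a higher-order term
is a common Lyapunov device, though we have not seen this particular potential
elsewhere. \citet{hashemi2025} study a different Bregman version of Mann's
iteration, which averages in the dual space and concerns nonexpansive maps.

\paragraph{Strength of the Assumptions.}
Our upper bounds use (i) only with $s'=s^*$, and they require no
differentiability of $\T$. Without perturbations, they evaluate $\phi$ only on
$\mathcal S$ and near $s^*$. Condition (iii$'$) enters only through
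\eqref{eq:norm}. If it is dropped, \eqref{eq:rough} still gives the unperturbed
rate $O(t^{-2(1-\gamma)})$. We do not determine the best exponent for a fixed
generator that satisfies only \eqref{eq:quad}.

\section{Dependence on the Geometry: A Necessity Result}
The source describes $C$ as depending on the initial error and the contraction
parameters, whereas our constant also involves $\phi$ through $K$. Some
dependence on $\phi$ is unavoidable. The example below uses smooth generators
that approach a nonsmooth function, an idea that also appears in the lower
bounds of \citet{dragomir2022} for Bregman gradient methods.

\subsection{Worst-Case Theorem}

\begin{theorem}[Exact Worst Case over All Geometries]\label{thm:uniform}
Let $0<\gamma<1$, $\alpha_t=2/(t+2)$ and $\eta_t\equiv0$. For each $t$, the
supremum of $e_t$ over all instances of \textup{(i)} with $e_0=1$ and arbitrary
$0<\mu\le L$ equals $P_t(\gamma)$. The supremum is the same if $\phi$ is
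required to be real analytic on $\R$ and $\T$ to be linear. Consequently,
\eqref{eq:claim} cannot hold with $C$ depending only on $e_0$ and $\gamma$.
\end{theorem}

\subsection{Full Proof of Theorem~\ref{thm:uniform}}

\begin{proof}
Lemma~\ref{lem:jensen} with $U=V$ gives $e_t\le P_t(\gamma)e_0$. For the lower
bound, take $\mathcal S=\R$, $\T(s,y)=\gamma s$, $s_0=1$ and, for
$\varepsilon>0$,
\[
\phi_\varepsilon(s)=\frac{s^2}2+s\operatorname{arsinh}\frac s\varepsilon
-\sqrt{s^2+\varepsilon^2}+\varepsilon .
\]
Then $\phi_\varepsilon(0)=\phi_\varepsilon'(0)=0$ and
$\phi_\varepsilon''(s)=1+(s^2+\varepsilon^2)^{-1/2}\in[1,1+1/\varepsilon]$.
The function $\psi(s)=\gamma\phi_\varepsilon(s)-\phi_\varepsilon(\gamma s)$ is
convex, because
\[
\psi''(s)=\gamma(1-\gamma)+\frac\gamma{\sqrt{s^2+\varepsilon^2}}
-\frac\gamma{\sqrt{s^2+\varepsilon^2/\gamma^2}}\ge0 .
\]
Therefore
$\gamma D_{\phi_\varepsilon}(s,s')-D_{\phi_\varepsilon}(\gamma s,\gamma s')
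=D_\psi(s,s')\ge0$, which is (i).

The iterates $s_t=P_t(\gamma)$ do not depend on $\varepsilon$. For each fixed
$s>0$, we have $\phi_\varepsilon(s)/\log(1/\varepsilon)\to s$ as
$\varepsilon\to0$. The normalized generator
$\phi_\varepsilon/\phi_\varepsilon(1)$ thus has $e_0=1$ and
$e_t=\phi_\varepsilon(s_t)/\phi_\varepsilon(1)\to P_t(\gamma)$. Finally,
$(t+1)^2P_t(\gamma)\to\infty$ by \eqref{eq:product}.
\end{proof}

\section{Conclusion}
For smooth generators, the $O(1/t^2)$ bound of \citet{feinashley2025} holds
precisely for unperturbed contractions with $\gamma\le1/4$. In that range it
follows from Jensen's inequality for a single convex potential. Outside that
range it is false, and a bound of the same shape is recovered by scaling the
perturbations with the step size and matching the weights to the contraction
factor.

\begin{thebibliography}{99}

\bibitem[Chen and Maguluri(2026)]{chen2026}
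Z.~Chen and S.~T. Maguluri.
Non-asymptotic convergence of stochastic iterative algorithms: A Lyapunov
framework. arXiv:2605.31309, 2026.

\bibitem[Chen et~al.(2020)]{chen2020}
Z.~Chen, S.~T. Maguluri, S.~Shakkottai, and K.~Shanmugam.
Finite-sample analysis of stochastic approximation using smooth convex
envelopes. arXiv:2002.00874, 2020.

\bibitem[Dragomir et~al.(2022)]{dragomir2022}
R.-A. Dragomir, A.~B. Taylor, A.~d'Aspremont, and J.~Bolte.
Optimal complexity and certification of Bregman first-order methods.
\emph{Mathematical Programming}, 194:41--83, 2022.

\bibitem[Fein-Ashley(2025)]{feinashley2025}
J.~Fein-Ashley.
Iterate to accelerate: A unified framework for iterative reasoning and feedback
convergence. arXiv:2502.03787, 2025.

\bibitem[Hashemi Sababe and Lotfali Ghasab(2025)]{hashemi2025}
S.~Hashemi Sababe and E.~Lotfali Ghasab.
Stochastic Krasnosel'skii--Mann iterations in Banach spaces with Bregman
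distances. arXiv:2506.08031, 2025.

\bibitem[Krasnosel'skii(1955)]{krasnoselskii1955}
M.~A. Krasnosel'skii.
Two remarks on the method of successive approximations.
\emph{Uspekhi Mat. Nauk}, 10(1):123--127, 1955.

\bibitem[Liang et~al.(2016)]{liang2016}
J.~Liang, J.~Fadili, and G.~Peyr\'e.
Convergence rates with inexact non-expansive operators.
\emph{Mathematical Programming}, 159:403--434, 2016. arXiv:1404.4837.

\bibitem[Mann(1953)]{mann1953}
W.~R. Mann.
Mean value methods in iteration.
\emph{Proc. Amer. Math. Soc.}, 4:506--510, 1953.

\bibitem[Nemirovski et~al.(2009)]{nemirovski2009}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro.
Robust stochastic approximation approach to stochastic programming.
\emph{SIAM J. Optim.}, 19(4):1574--1609, 2009.

\bibitem[Szepesv\'ari(1997)]{szepesvari1997}
C.~Szepesv\'ari.
The asymptotic convergence-rate of Q-learning.
In \emph{Advances in Neural Information Processing Systems 10}, pages
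1064--1070, 1997.

\bibitem[Wainwright(2019)]{wainwright2019}
M.~J. Wainwright.
Stochastic approximation with cone-contractive operators: Sharper
$\ell_\infty$-bounds for Q-learning. arXiv:1905.06265, 2019.

\end{thebibliography}

\end{document}
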